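# Acyclic Networks Do Not Attain the Square-Root Law: Error Amplification and the Cost of Context in Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner that pools costly observations over similar contexts makes errors that can have the same sign on every edge. We ask how strongly an independent cascade can amplify such errors. With $m$ edges whose probabilities are bounded away from 0 and 1, a classical inequality limits the amplification to $O(\sqrt m)$, and majority rules attain this limit. We prove that directed acyclic networks fall short of it by a power: their amplification is $O(m^{\gamma})$ for an absolute constant $\gamma<1/2$, whatever their degrees, depth or geometry. It follows that acyclic read-once contact networks need superquadratic size to detect a small bias, a power improvement of the Moore–Shannon bound. For online contextual influence maximization with costly node-level feedback on these networks, we prove upper and lower regret bounds in terms of the amplification. They show that it determines the dependence of the regret on the network size as the context dimension grows. Our gap $1/2-\gamma$ is extremely small, and networks with directed cycles are not covered.**

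***Index Terms*—Influence maximization, costly observations, network reliability, amplification, sharp thresholds, regret bounds.**

## I. Introduction

Sarıtaç, Karakurt and Tekin [1] introduced the *online contextual influence maximization problem with costly observations* (OCIMP-CO). In each epoch, a learner sees a context, seeds a network with $n$ nodes and $m$ edges, and may pay to observe the resulting independent cascade (IC) [2]. The influence probabilities are unknown Hölder continuous functions of the context. The algorithms in [1] partition the context set into cells and estimate every probability once per cell.

These estimates contain two kinds of error. Sampling error is independent across edges and tends to average out. The error caused by the partition need not average out, since a slightly more attractive product is more contagious on every edge at once. The number of cells that the learner must pay for therefore depends on one question: *if every probability moves by $\Delta$, how far can the probability of influencing a node move?*

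The analysis in [1] uses the answer $m\Delta$ from [3]. For probabilities bounded away from 0 and 1, the Cauchy–Schwarz inequality gives $O(\sqrt m\,\Delta)$. We call this the *square-root law*. It holds for every event determined by $m$ independent coins, and it is tight for their majority. Whether a network can come close to it is a form of Moore and Shannon's question about how efficiently relays can amplify a bias [4]. The known constructions are polynomially worse than majority [5], [7]. To our knowledge, no argument excluded an optimal construction, even among acyclic networks.

We show that no acyclic network comes close. Our contributions are as follows.

- On every directed acyclic network with probabilities bounded away from 0 and 1, the amplification is $O(m^\gamma)$ for an absolute constant $\gamma<1/2$. A weighted form holds for arbitrary probabilities (Theorems 1 and 2).
- An acyclic read-once contact network that detects a bias $\Delta$ needs $\Omega(\Delta^{-1/\gamma})$ relays, where $1/\gamma>2$ (Corollary 1).
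- Under the same assumptions, the gradient of the spread is concentrated, in $\ell_2$, on a number of edges that does not depend on the network size (Corollary 2).
- For OCIMP-CO on these networks, we give upper and lower regret bounds governed by the amplification (Theorems 3 and 4).

The main content is the strict inequality $\gamma<1/2$. The value of $\gamma$ that our proof gives is too close to $1/2$ to matter numerically.

Section II reviews related work, and Section III describes the problem. Section IV states the main theorem. Section V treats the regret, Section VI gives extensions, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Influence Maximization

Regret analyses of online influence maximization rely on smoothness bounds for the spread [1], [3], [8], [9]. He and Kempe [10] showed that small perturbations can change the spread by $\Omega(n)$. Eckles *et al.* [11] studied the cost of querying a network before seeding it. We study the largest possible rate of change of the spread and its effect on the cost of learning.

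### B. Amplification and Percolation

Quadratic lower bounds on the size of amplifiers go back to [4]. In statistical physics, the same inequality underlies the bound of Chayes, Chayes, Fisher and Spencer [12]. O'Donnell and Servedio [13] replaced $m$ by the cost of a decision tree, but a search of a network may inspect most of its edges.

Valiant [5] built series–parallel amplifiers with exponent $0.305\ldots$, and Boppana [6] proved that this is optimal among read-once formulas. Dubiner and Zwick [7] obtained the exponent $1/2.99$ with undirected networks. For undirected percolation, the argument of Aizenman, Kesten and Newman [14] gives square-root bounds on two-arm events. Cerf [15] improved the radius exponent on $\mathbb Z^d$, and Hutchcroft [16] proved a volume version on unimodular transitive graphs. These arguments use the partition of a graph into clusters, which directed reachability does not provide. Table I compares the upper bounds.

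**TABLE I. Upper bounds on the amplification of $m$ coins**

| Class | Bound | Source |
|---|---|---|
| All IC networks | $m$ | [3], used in [1] |
| All events | $O(m^{1/2})$ | classical [4], [12] |
| Series–parallel networks, equal probabilities | $O(m^{0.306})$ | [6] |
| All directed acyclic networks | $O(m^\gamma)$, $\gamma<1/2$ | this paper |

Our proof uses one nonelementary result, a correlation inequality of van den Berg, Häggström and Kahn [17]. Accumulating a small gain over many scales is familiar from porosity arguments such as [18], and our choice of scales is in the spirit of local entropy averages [19]. The new step is a decoupling argument under a measure built from two pivotal edges.

## III. Problem Description

### A. Definition of the Influence

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Each edge $e$ is *live* with probability $p_e$, independently of the others. A node is influenced if a live path leads to it from the seed set $S$. Let $P_p(S,v)$ be the probability that $v$ is influenced. The expected spread is
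$$\sigma_p(S)=\sum_{v\notin S}P_p(S,v).$$
We write $\partial_e$ for $\partial/\partial p_e$. All these derivatives are nonnegative.

In OCIMP-CO, the probabilities $p^x$ depend on a context $x\in[0,1]^d$. The regret bounds use two assumptions.

*Assumption 1:* There are $L>0$ and $0<\theta\le1$ such that $|p_e^x-p_e^{x'}|\le L\|x-x'\|^\theta$ for all $e,x,x'$.

*Assumption 2:* $G$ is acyclic, and $\xi\in(0,1/3]$ is fixed. Each edge is either *sure*, with probability always 1, or *uncertain*, with probability always in $[\xi,1-\xi]$.

*Definition 1:* The *amplification* $\Lambda(m)$ is the supremum of
$$\sum_{e\text{ uncertain}}\partial_eP_p(S,v)$$
over all $S$, $v$ and all $(G,p)$ with at most $m$ edges that satisfy Assumption 2.

### B. Definition of the Reward and the Regret

We use the costly node-level feedback of [1]. The contexts $x_1,\ldots,x_T$ are arbitrary and fixed in advance. In epoch $t$, the learner sees $x_t$ and seeds a set $S_t$ of at most $k$ nodes. After any time slot of the cascade, it may pay $c>0$ to learn whether one node is active. Nothing about the cascade is revealed for free.

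An $(\alpha,\beta)$-approximation algorithm returns, with probability at least $\beta$, a $k$-set whose spread under its input probabilities is within a factor $\alpha$ of the optimum. If $B_t$ observations are bought in epoch $t$, the regret is
$$R^{(\alpha,\beta)}(T)=\sum_{t=1}^T\Big(\alpha\beta\max_{|S|=k}\sigma_{p^{x_t}}(S)-\sigma_{p^{x_t}}(S_t)+cB_t\Big).$$

## IV. Approximation Guarantee

The following is our main result.

**Theorem 1:** There are absolute constants $A<\infty$ and $0<\gamma<1/2$ with the following property. For every finite directed acyclic graph, all $p\in[0,1]^E$, $S$ and $v$, and all weights $0\le w_e\le\min\{p_e,1-p_e\}$,
$$\sum_e w_e\,\partial_eP_p(S,v)\le A\Big(\sum_e w_e\Big)^{\gamma}.$$
In particular, $\Lambda(m)\le A\xi^{\gamma-1}m^\gamma$.

*Proof:* See Appendix A. ■

The idea is as follows. Suppose that the square-root law is almost attained. Then the configuration upstream of a pivotal edge looks almost like an ordinary sample, and so does the configuration downstream. Monotonicity forces these two parts to be nearly independent, even under a suitable measure supported on failed cascades. We can then combine an upstream part that reaches an edge, a downstream part that continues from it, and a live state of that edge. This produces a failed cascade that contains a live path to the target, which is impossible.

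The next theorem replaces the bound $mn\Delta$ of [1, Th. 1].

**Theorem 2:** Let $G$ be acyclic and let $S$ be any seed set.

1. If $p$ and $\hat p$ satisfy Assumption 2 with the same sure edges, and $\|p-\hat p\|_\infty\le\Delta$, then
$$|\sigma_p(S)-\sigma_{\hat p}(S)|\le n\Lambda(m)\Delta\le A\xi^{\gamma-1}nm^\gamma\Delta.$$
2. If $p$ is arbitrary, $\Delta\le1/2$, and $|p_e-\hat p_e|\le\Delta\min\{p_e,1-p_e\}$ for every $e$, then
$$|\sigma_p(S)-\sigma_{\hat p}(S)|\le2An\Big(\sum_ep_e\Big)^\gamma\Delta.$$

*Proof:* Integrate along the segment from $p$ to $\hat p$ and sum over $v$. For the second claim, the weights $w_e=\frac12\min\{p_e,1-p_e\}$ are admissible on the whole segment. ■

**Corollary 1:** Consider an acyclic directed two-terminal network with $m$ independent relays and any number of edges that always conduct. Let $p\pm\Delta\in[\xi,1-\xi]$. Suppose that the network conducts with probability at most $1/4$ when each relay conducts with probability $p-\Delta$, and with probability at least $3/4$ at $p+\Delta$. Then $m=\Omega_\xi(\Delta^{-1/\gamma})$.

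*Proof:* Theorem 1, with weight $\xi$ on each relay, gives $1/2\le2\Delta A\xi^{\gamma-1}m^\gamma$. ■

**Corollary 2:** Under Assumption 2, let $g_1\ge g_2\ge\cdots$ be the derivatives of $\sigma_p(S)$ with respect to the uncertain edges. Then $g_j\le A\xi^{\gamma-1}nj^{\gamma-1}$. Consequently, for $J\ge1$,
$$\sum_{j>J}g_j^2=O_\xi\big(n^2J^{-(1-2\gamma)}\big).$$

*Proof:* Put weight $\xi$ on the first $j$ edges and sum Theorem 1 over $v$. This gives $\xi jg_j\le An(\xi j)^\gamma$. ■

## V. Contextual Online Influence Maximization With Costly Node-Level Feedback

Algorithm 1 is a retuned form of COIN-CO-NL [1]. When a node is seeded alone, the states of its children after the first propagation step reveal the outcomes of its outgoing edges.

> **Algorithm 1.**
> **Require:** $\Lambda\ge\Lambda(m)$ and an accuracy $\varepsilon\in(0,1]$.
> Set $q=\lceil(\Lambda/\varepsilon)^{1/\theta}\rceil$ and $D=\lceil k\ln(2n)/\varepsilon^2\rceil$.
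> Partition $[0,1]^d$ into $q^d$ equal cubes, and do the following in each cube.
> *Explore:* In its first $nD$ epochs, seed each node alone $D$ times and observe its children after the first propagation step.
> *Exploit:* In its other epochs, run the approximation algorithm on the sample means and observe nothing.

Throughout this section, let $\rho=(2\theta+d)/(3\theta+d)$.

### A. Upper Bound on the Regret

**Theorem 3:** Let Assumptions 1 and 2 hold, and put $\Gamma=k(n^2+cm)\ln(2n)$. If $nT\ge\Gamma\Lambda^{d/\theta}$, then Algorithm 1 with a suitable $\varepsilon$ satisfies
$$\mathbb E[R^{(\alpha,\beta)}(T)]=O\big(\Gamma^{1-\rho}\Lambda^{3\rho-2}(nT)^\rho\big).$$
The implied constant depends only on $L,\theta,d$. One may take $\Lambda=A\xi^{\gamma-1}m^\gamma$.

*Proof:* See Appendix B. ■

For comparison, the bounds in [1] hold on all graphs but contain the factor $m^2n$. The square-root law would give Theorem 3 with $\Lambda$ of order $\sqrt m$.

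### B. Lower Bound on the Regret

The next theorem shows that the amplification is an actual cost for every learner.

**Theorem 4:** For every $m_0\ge1$, there is an acyclic network with at most $16m_0$ nodes and at most $16m_0$ edges on which the following holds. For $k=1$ and all sufficiently large $T$, every learner has an instance satisfying Assumptions 1 and 2 with
$$\mathbb E[R^{(1,1)}(T)]=\Omega\big((c/m_0)^{1-\rho}(m_0\Lambda(m_0)T)^\rho\big).$$
The implied constant depends only on $\xi,L,\theta,d$.

*Proof:* See Appendix C. ■

*Remark 1:* Let $\gamma^*=\limsup_m\ln\Lambda(m)/\ln m$. Valiant's construction [5] and Theorem 1 give
$$0.305<\gamma^*<1/2.$$
Fix $c$ and $k=1$, and consider networks with at most $m$ nodes and at most $m$ edges. By Theorems 3 and 4, the worst-case coefficient of $T^\rho$ has growth exponent $1+\gamma^*+O(1-\rho)$ in $m$. As $d/\theta$ grows, this tends to $1+\gamma^*$, strictly below the value $3/2$ allowed by the square-root law.

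## VI. Extensions

### A. Recurrent Diffusion on Arbitrary Networks

Let $G$ be any directed graph, possibly with cycles. Suppose that in each of $\tau$ slots, every active node uses fresh independent coins to stay active and to activate its children. The time-expanded graph is acyclic and has at most $(m+n)\tau$ random edges.

Let all probabilities stay in $[\xi,1-\xi]$ and move by at most $\Delta$. By Theorem 1, the probability that the process survives all $\tau$ slots moves by $O_\xi\big(((m+n)\tau)^\gamma\Delta\big)$.

### B. Noise Sensitivity

Consider reachability events in acyclic networks whose random edges have probability $1/2$. Let $\pi_i$ be the probability that edge $i$ is pivotal. The proof of Corollary 2 gives
$$\sum_i\pi_i^2\le J\max_i\pi_i^2+O(J^{-(1-2\gamma)})\qquad\text{for every }J\ge1.$$
Benjamini, Kalai and Schramm [20] proved that a sequence of events is noise sensitive if $\sum_i\pi_i^2\to0$. Hence every sequence of these reachability events with $\max_i\pi_i\to0$ is noise sensitive.

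## VII. Conclusion

On acyclic networks, independent cascades amplify systematic errors polynomially less than the square-root law allows. With costly observations and many context dimensions, this amplification controls how the regret grows with the network.

We have not determined $\gamma^*$. We have also not treated IC networks with directed cycles: our proof needs an order of the edges that every path respects.

## Appendix A: Proof of Theorem 1

Notation in this appendix is local, and $0/0=0$.

### First Step: Reduction and Notation

A *fair network* is an acyclic graph with a source $s$ and a target $z$ in which each edge is either sure or *fair*, meaning live with probability $1/2$. Let $m$ be the number of fair edges and let $\omega\in\{0,1\}^m$ be their states. Let $f(\omega)$ indicate that $s$ reaches $z$. Put
$$\partial_if=f|_{\omega_i=1}-f|_{\omega_i=0},\qquad\pi_i=\mathbb E\,\partial_if,\qquad I=\sum_i\pi_i.$$

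**Proposition 1:** There are $\varepsilon>0$ and $h_0$ such that $I<m^{1/2-\varepsilon}$ for every fair network with $m=2^h$ and $h\ge h_0$.

This implies Theorem 1. Padding with isolated edges gives $I\le2^{h_0}m^\gamma$ for every $m$, where $\gamma=1/2-\varepsilon$. In the setting of the theorem, join a new source to $S$ by sure edges and take $z=v$. Independently declare each edge $e$ fair, sure or absent with probabilities $2w_e$, $p_e-w_e$ and $1-p_e-w_e$. The resulting fair network has
$$\mathbb EI=2\sum_ew_e\partial_eP_p(S,v),\qquad\mathbb Em=2\sum_ew_e.$$
Jensen's inequality completes the reduction.

To prove the proposition, suppose that $I\ge m^{1/2-\varepsilon}$. Number the fair edges so that their numbers increase along every directed path. Let $F_i$ indicate that $s$ reaches the tail of $i$, and let $B_i$ indicate that the head of $i$ reaches $z$. Then $F_i$ depends only on $\omega_{<i}$, and $B_i$ only on $\omega_{>i}$. The increasing function $C_i=F_iB_i$ satisfies
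$$(1-f)C_i\omega_i=0,\qquad(1-f)C_i=(1-\omega_i)\partial_if.\tag{1}$$
Call $i$ a *gap* if $(1-f)C_i=1$. Define a probability measure on configurations with a marked gap by
$$\mathbb Q(e,\omega)=\frac2I\,\mathbb P(\omega)(1-f(\omega))C_e(\omega).$$
Here $\mathbb P$ is uniform, and $\mathbb E$ without a subscript refers to $\mathbb P$. We have $\mathbb Q(e)=\pi_e/I$. Given $\omega$, the edge $e$ is uniform among the gaps.

Reversing all edges and the numbering exchanges left and right and preserves $\mathbb Q$. Every definition and statement below therefore has a *mirror* version.

For $0\le l\le h$, let $J_l(e)$ be the dyadic interval of length $2^{h-l}$ containing $e$. For $l>h$, put $J_l(e)=\{e\}$. Extend $\mathbb Q$ by an independent *level* $l$, uniform on $\{0,\ldots,h-1\}$. The *frame* consists of $l$, the interval $J=J_l(e)$, and the values of $\omega$ outside $J$. *Within a frame*, these values are fixed and $\mathbb E$ averages over the coordinates in $J$.

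Put $\chi_i=2\omega_i-1$. For a function $W$, define
$$W_i=\mathbb E[W\mid\omega_{<i}],\qquad\mathsf D_iW=\mathbb E[\chi_iW\mid\omega_{<i}],\qquad\mathsf K_iW=\mathbb E[C_iW\mid\omega_{<i}].$$
Thus $W_{i+1}=W_i+\chi_i\mathsf D_iW$. The *energy* of $W\ge0$ on an index set $U$ is
$$\mathcal E_U(W)=\sum_{i\in U}\mathbb E\,\frac{(\mathsf D_iW)^2+(\mathsf K_iW)^2}{W_i}.$$
It is homogeneous of degree one and, by Cauchy–Schwarz, subadditive in $W$.

We fix the constants in the following order. First set
$$r=120,\qquad R=48\cdot10^4r,\qquad\mu=500^{-3}2^{-3r}/12.$$
Choose $j_0\ge r$ so large that
$$\sum_{j\ge j_0}2^{-j/8}<\mu,\qquad8(1+2\sqrt R)\sqrt{6(1+R)}\sum_{j\ge j_0}\exp\Big(\frac{j+1}{50}\Big)2^{-j/16}<\frac\mu2.\tag{2}$$
Choose $0<\delta\le1/100$ so small that
$$\lambda:=\ln\frac1{\delta(1+j_0)}\ge\frac{4(R+2)}\mu.$$
Finally, choose $0<\varepsilon\le1/12$ with $6\sqrt\varepsilon/\delta^2\le10^{-4}$, and set $h_0=10^4j_0$.

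### Second Step: Three Properties of a Typical Gap

Call $e\in J$ *left-regular* for a frame if there is a function $a\ge0$ of the coordinates of $J$ left of $e$ such that, within the frame,
$$a=0\text{ unless }F_e=1,\qquad\mathbb Ea\ge1-\delta,\qquad a^{(j)}\le\exp(\delta j)\quad(0\le j\le h-l).\tag{3}$$
Here $a^{(j)}=\mathbb E[a\mid\omega_{<\min J_{l+j}(e)}]$.

**Lemma 1:** $\mathbb Q(e\text{ is not left-regular})\le3\sqrt\varepsilon/\delta^2$.

*Proof:* Under $\mathbb Q(\cdot\mid e)$, the density of $\omega_{<e}$ is $\ell_e=\mathbb E[\partial_ef\mid\omega_{<e}]/\pi_e$. It vanishes unless $F_e=1$. Orthogonality of martingale increments gives
$$\sum_e\pi_e^2\,\mathbb E\ell_e^2=4\operatorname{Var}f\le1.$$
Hence $\mathbb E_{\mathbb Q}[\pi_e\ell_e]\le1/I$. Also $\mathbb E_{\mathbb Q}[1/\pi_e]\le m/I$. Applying Jensen's inequality to both bounds gives
$$\mathbb E_{\mathbb Q}\ln\ell_e\le\ln(m/I^2)\le2\varepsilon h.$$

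Let $\ell_{e,l}=\mathbb E[\ell_e\mid\omega_{<\min J_l(e)}]$ and $X_l=\ln(\ell_{e,l+1}/\ell_{e,l})$. For fixed $l$, the number $\kappa_l=\mathbb E_{\mathbb Q}X_l$ is an average conditional relative entropy, and $\sum_l\kappa_l\le2\varepsilon h$. The inequality $y\ln(1/y)\le1-y$ and Pinsker's inequality give $\mathbb E_{\mathbb Q}X_l^-\le\sqrt{\kappa_l/2}$. Therefore
$$\mathbb E_{\mathbb Q}\sum_lX_l^+\le2\varepsilon h+\sqrt\varepsilon\,h\le3\sqrt\varepsilon\,h.$$

Call $l$ *steep* if $X_l+\cdots+X_{l+j-1}>\delta j$ for some $1\le j\le h-l$. Working from left to right, cover the steep levels by disjoint intervals that witness this inequality. This shows that their number is at most $\delta^{-1}\sum_lX_l^+$. So the random level is steep with probability at most $3\sqrt\varepsilon/\delta$.

By Markov's inequality, outside an event of probability $3\sqrt\varepsilon/\delta^2$, the conditional probability of steepness given $(l,e,\omega_{<\min J})$ is at most $\delta$. In that case,
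$$a=(\ell_e/\ell_{e,l})\,\mathbf 1\{l\text{ is not steep}\}$$
satisfies (3). ■

Let $U_l(e)=\{i\in J_l(e):i<\min J_{l+r}(e)\}$. Call $e$ *left-calm* for a frame if, within the frame,
$$\mathcal E_{U_l(e)}\big((1-f)C_e\big)\le R\,\mathbb E[(1-f)C_e].\tag{4}$$

We use the following result.

*Fact* ([17, Sec. 3]): In a finite directed graph with independent edges, condition on the event that $s$ does not reach $z$, assumed to have positive probability. Then any two increasing functions of the set of nodes reachable from $s$ are nonnegatively correlated.

**Lemma 2:** $\mathbb Q(e\text{ is not left-calm})\le24r/R$.

*Proof:* For $i<e$, put
$$\eta_i=\mathbb E_{\mathbb Q}[\chi_i\mid e,\omega_{<i},\omega_{>e}],\qquad\zeta_i=\mathbb E_{\mathbb Q}[C_i\mid e,\omega_{<i},\omega_{>e}].$$
Given $e$, the law of $\omega_{\ne e}$ has relative entropy $\ln(1/\pi_e)$ with respect to $\mathbb P$. The chain rule and Pinsker's inequality give
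$$\mathbb E_{\mathbb Q}\sum_{i<e}\eta_i^2\le2\,\mathbb E_{\mathbb Q}\ln(1/\pi_e)\le2\ln m.\tag{5}$$

Fix $e$, $\omega_e=0$ and $\omega_{>e}$, and define
$$d_i=\mathbb P(f=0\mid\omega_{<i},\omega_{\ge e}),\qquad\bar\zeta_i=\mathbb P(C_i=1\mid f=0,\omega_{<i},\omega_{\ge e}).$$
We claim that $\zeta_i\le\bar\zeta_i$. The two quantities differ only in that $\zeta_i$ is also conditioned on $F_e=1$. The value of $F_i$ is already fixed.

Let $\mathcal R$ be the set reachable from $s$, with $z\notin\mathcal R$. Given $\mathcal R$, the edges with both ends outside $\mathcal R$ keep their product law. Moreover, $B_i=1$ exactly when the head of $i$ lies outside $\mathcal R$ and reaches $z$ without entering $\mathcal R$. The conditional probability of $B_i=1$ is thus decreasing in $\mathcal R$, while $F_e$ is increasing in $\mathcal R$. The Fact proves the claim.

By (1), $d_{i+1}=d_i(1-\chi_i\bar\zeta_i)$. Under $\mathbb Q$, all $d_i$ are positive and $d_e=1$. Since $\ln(1+y)\le y-y^2/4$ for $-1<y\le1$,
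$$0\le\mathbb E_{\mathbb Q}\ln\frac{d_e}{d_1}\le\mathbb E_{\mathbb Q}\sum_{i<e}\Big(-\eta_i\bar\zeta_i-\frac{\bar\zeta_i^2}4\Big)\le\mathbb E_{\mathbb Q}\sum_{i<e}\Big(2\eta_i^2-\frac{\bar\zeta_i^2}8\Big).$$
Together with (5), this gives
$$\mathbb E_{\mathbb Q}\sum_{i<e}(\eta_i^2+\zeta_i^2)\le34\ln m\le24h.$$

Each $i<e$ belongs to $U_l(e)$ for at most $r$ levels. For the random level, therefore,
$$\mathbb E_{\mathbb Q}\sum_{i\in U_l(e)}(\eta_i^2+\zeta_i^2)\le24r.$$
Within a frame, let $W=(1-f)C_e$. The ratios $\mathsf D_iW/W_i$ and $\mathsf K_iW/W_i$ are the conditional $\mathbb Q$-expectations of $\eta_i$ and $\zeta_i$ given $(e,\omega_{<i},\omega_{>\max J})$. By Jensen's inequality, $\mathcal E_{U_l(e)}(W)/\mathbb EW$ has $\mathbb Q$-expectation at most $24r$. Markov's inequality finishes the proof. ■

Let $N_l$ be the number of gaps in $J_l(e)$. Call $e$ *diffuse* at level $l$ if
$$N_{l+j}\le2^{-j/4}N_l\qquad(1\le j\le h-l).$$

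**Lemma 3:** $\mathbb Q(e\text{ is diffuse})\ge1/432$.

*Proof:* Put $u_l=\log_2N_l+l/4$, so that $u_h=h/4$. Under $\mathbb Q$, the variable $N_0$ is size-biased. Convexity of $y\log y$ gives
$$\mathbb E_{\mathbb Q}u_0\ge\log_2\mathbb EN_0=\log_2(I/2)\ge h/3.$$

Let $v_l=\max_{l'\ge l}u_{l'}$. The difference $v_l-v_{l+1}$ vanishes unless $e$ is diffuse at level $l$. It is always at most $Y_l=\log_2(N_l/N_{l+1})$. Given $\omega$ and $J_l(e)$, the edge $e$ is uniform among the gaps of that interval. Hence
$$\mathbb E_{\mathbb Q}Y_l^2\le2\max_{0<y\le1}y\log_2^2y<3.$$
Summing over the levels and using Cauchy–Schwarz gives
$$h/12\le\mathbb E_{\mathbb Q}(v_0-v_h)\le h\sqrt{3\,\mathbb Q(e\text{ is diffuse})}.\qquad■$$

### Third Step: A Measure Built From Two Gaps

Call a gap *good* at level $l$ if it is diffuse, regular on both sides and calm on both sides, and $l\le h-j_0$. By Lemmas 1–3 and their mirrors,
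$$\mathbb Q(e\text{ is good})\ge1/432-3\cdot10^{-4}\ge1/500.$$

Given $(l,J,\omega)$, draw three gaps $e_1,e_2,e_3$ independently and uniformly from $J$. By Jensen's inequality, all three are good with probability at least $500^{-3}$. By diffuseness, the probability that all are good and two lie in the same dyadic interval of level $l+r$ is at most $3\cdot2^{-r/4}\le500^{-3}/2$.

By symmetry and averaging, we can now fix a frame and dyadic intervals $J^1<J^2<J^3$ of level $l+r$ inside $J$ such that
$$\mathbb Q\big(e_i\text{ is good and lies in }J^i\text{ for }i=1,2,3\ \big|\ \text{frame}\big)\ge\mu.\tag{6}$$
We work within this frame from now on.

Let $N$ be the number of gaps in $J$, and let $Z=\mathbb EN$. Define
$$g=\frac1Z\sum_{\substack{e\in J^3\\\text{left-calm}}}C_e,\qquad g'=\frac1Z\sum_{\substack{e\in J^1\\\text{right-calm}}}C_e.$$
Calmness depends only on the frame and the edge, so $g$ and $g'$ are increasing functions. Put
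$$W=(1-f)g,\qquad W'=(1-f)g',\qquad M=(1-f)\min\{g,g'\}.$$
Then $M\le W$, $M\le W'$, and $\mathbb EW,\mathbb EW'\le1$.

Let $G_i$ count the good gaps in $J^i$. Given the frame, $\omega$ has density $N/Z$. So the probability in (6) equals $\mathbb E[G_1G_2G_3/N^2]/Z$, which is at most $\mathbb E\min\{G_1,G_3\}/Z$. Consequently,
$$\mathbb EM\ge\mu.\tag{7}$$

Let $U=\{i\in J:i\le\max J^2\}$. This set is contained in $U_l(e)$ for every $e\in J^3$. Subadditivity and (4) give
$$\mathcal E_U(W)\le R.\tag{8}$$
For $i\in U$, define
$$\rho_i=\mathbb E\,\frac{(|\mathsf D_iM|+\mathsf K_iM)^2}{W_i}.$$

**Lemma 4:** $\sum_{i\in U}\rho_i\le3(1+R)$.

*Proof:* Let $y_i=M_i/W_i\in[0,1]$ and $\Delta_i=\mathsf D_iM-y_i\mathsf D_iW$. Convexity of $1/x$ gives
$$\mathbb E\Big[\frac{M_{i+1}^2}{W_{i+1}}\,\Big|\,\omega_{<i}\Big]-\frac{M_i^2}{W_i}=\mathbb E\Big[\frac{\Delta_i^2}{W_{i+1}}\,\Big|\,\omega_{<i}\Big]\ge\frac{\Delta_i^2}{W_i}.$$
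If one possible value of $W_{i+1}$ is zero, then $\Delta_i=0$ and the display remains valid. Telescoping gives $\sum_i\mathbb E[\Delta_i^2/W_i]\le\mathbb EW\le1$. Now use (8) and
$$|\mathsf D_iM|+\mathsf K_iM\le|\Delta_i|+|\mathsf D_iW|+\mathsf K_iW.\qquad■$$

The next lemma is the decoupling estimate.

**Lemma 5:** Let $[i_1,i_2]\subseteq U$. Let $\phi$ depend only on $\omega_{\le i_2}$ and $\psi$ only on $\omega_{>i_2}$, both with values in $[0,H]$. Then
$$\big|\mathbb E[M\psi(\phi-\phi_{i_1})]\big|\le H^2(1+2\sqrt R)\Big(\sum_{i=i_1}^{i_2}\rho_i\Big)^{1/2}.$$

*Proof:* Fix $i\in[i_1,i_2]$, and let $M^0,M^1$ be the values of $M$ at $\omega_i=0,1$. If $C_i=1$, then $M^1=0$. If $C_i=0$, then $f$ does not depend on $\omega_i$, so $M^1\ge M^0$. Therefore
$$\tfrac12(M^1-M^0)=\tfrac12(M^1-M^0+C_iM^0)-\tfrac12C_iM^0$$
is a difference of two nonnegative functions. Their conditional expectations given $\omega_{<i}$ are $\mathsf D_iM+\mathsf K_iM$ and $\mathsf K_iM$. Since $\psi$ does not depend on $\omega_i$,
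$$\big|\mathbb E[\chi_iM\psi\mid\omega_{<i}]\big|\le H(|\mathsf D_iM|+\mathsf K_iM).$$

Write $\phi-\phi_{i_1}=\sum_i\chi_i\mathsf D_i\phi$. By Cauchy–Schwarz, the quantity to be bounded is at most
$$H\sqrt X\Big(\sum_i\rho_i\Big)^{1/2},\qquad\text{where }X=\sum_i\mathbb E[W_i(\mathsf D_i\phi)^2].$$
To bound $X$, use the identity
$$\mathbb E[W_{i+1}\phi_{i+1}^2\mid\omega_{<i}]-W_i\phi_i^2=W_i(\mathsf D_i\phi)^2+2\phi_i(\mathsf D_i\phi)(\mathsf D_iW).$$
Telescoping, Cauchy–Schwarz and (8) give $X\le H^2+2H\sqrt{XR}$. Hence $\sqrt X\le H(1+2\sqrt R)$. ■

Define $\rho_i'$ as the mirror of $\rho_i$, using $W'$ and the indices $i\ge\min J^2$. The mirrors of (8) and of Lemmas 4 and 5 hold.

### Fourth Step: The Contradiction

For $j_0\le j\le h-l$, call a dyadic interval of level $l+j$ inside $J^2$ *heavy* if the sum of $\rho_i+\rho_i'$ over it exceeds $6(1+R)2^{-j/8}$. By Lemma 4 and its mirror, there are at most $2^{j/8}$ heavy intervals for each $j$.

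An interval of level $l+j$ that contains a diffuse gap contains at most a fraction $2^{-j/4}$ of the gaps of $J$. Thus, given the frame, the probability that $e_2$ is good and lies in a heavy interval is at most $\sum_{j\ge j_0}2^{-j/8}<\mu$. By (6), there is an edge $e\in J^2$ that is regular on both sides and lies in no heavy interval.

Fix this edge. Let $a$ be its function from (3), and let $b$ be the mirror function, which vanishes unless $B_e=1$.

We first show that
$$\mathbb E[Ma^{(j_0)}b^{(j_0)}]\ge\mu/2.\tag{9}$$
Let $u=1-\exp(-\delta j_0)a^{(j_0)}$. It takes values in $[0,1]$, depends only on $\omega_U$, and satisfies $\mathbb Eu\le\delta(1+j_0)=\exp(-\lambda)$.

Put $\bar W=\mathbb E[W\mid\omega_U]$. Bounding relative entropy by the $\chi^2$-divergence, one coordinate at a time, gives
$$\mathbb E[\bar W\ln\bar W]\le\mathbb EW\ln\mathbb EW+\mathcal E_U(W)\le R.$$
By the inequality $xy\le x\ln x+\exp(y)$ for $x\ge0$,
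$$\lambda\,\mathbb E[Mu]\le\lambda\,\mathbb E[\bar Wu]\le R+\mathbb E\exp(\lambda u)\le R+2.$$
So $\mathbb E[Mu]\le\mu/4$, and the same holds for the mirror function $u'$. Since $a^{(j_0)}b^{(j_0)}\ge1-u-u'$, (7) gives (9).

Next, for $j=j_0,\ldots,h-l-1$, replace $a^{(j)}$ by $a^{(j+1)}$ and then $b^{(j)}$ by $b^{(j+1)}$. For the first replacement, apply Lemma 5 to the part of $J_{l+j}(e)$ left of $J_{l+j+1}(e)$, with $\phi=a^{(j+1)}$ and $\psi=b^{(j)}$. For the second, apply the mirror lemma. An empty part causes no change. At the end we have reached $a$ and $b$.

Finally, at $j=h-l$, replace $a$ by $2\omega_ea$, applying Lemma 5 to the single index $e$.

Each replacement at stage $j$ involves functions bounded by $H=2\exp(\delta(j+1))$ and indices in $J_{l+j}(e)$, which is not heavy. It therefore changes the expectation by at most
$$4\exp\big(2\delta(j+1)\big)(1+2\sqrt R)\sqrt{6(1+R)}\;2^{-j/16}.$$
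There are at most two replacements per stage. By (2), the total change is less than $\mu/2$. Together with (9), this yields
$$\mathbb E[M\,a\,b\,\omega_e]>0.$$
But $M>0$ requires $f=0$, while $ab\,\omega_e>0$ requires $C_e\omega_e=1$. This contradicts (1), and proves Proposition 1 and Theorem 1. ■

## Appendix B: Proof of Theorem 3

Exploration, including its observations, contributes at most $q^dD(n^2+cm)$ to the regret.

Fix a cube and an exploitation context $x$ in it. Let $X_{e,1},\ldots,X_{e,D}$ be the observed outcomes of edge $e$, and let $\hat p_e$ be their mean. All these outcomes are independent.

We use Hoeffding's averaging representation [21]. Choose independent uniform shifts $s_e$ modulo $D$. For $j=1,\ldots,D$, let $Y_j(S)$ be the spread of $S$ in the live-edge graph $(X_{e,j+s_e})_e$. Then $\sigma_{\hat p}(S)$ is the expectation over the shifts of $D^{-1}\sum_jY_j(S)$.

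For fixed shifts, the variables $Y_j(S)$ are independent and lie in $[0,n]$. By Assumption 1 and Theorem 2, their means are within $n\Lambda Ld^{\theta/2}q^{-\theta}$ of $\sigma_{p^x}(S)$. Hoeffding's lemma, a maximum over at most $n^k$ sets, and Jensen's inequality give
$$\mathbb E\max_{|S|=k}|\sigma_{\hat p}(S)-\sigma_{p^x}(S)|\le n\Lambda Ld^{\theta/2}q^{-\theta}+n\sqrt{\frac{k\ln(2n)}{2D}}=O(n\varepsilon).$$
The expected $(\alpha,\beta)$-regret of an exploitation epoch is at most twice the left side. Hence
$$\mathbb E[R^{(\alpha,\beta)}(T)]=O\big(\Gamma\Lambda^{d/\theta}\varepsilon^{-2-d/\theta}+nT\varepsilon\big).$$
Take $\varepsilon=\big(\Gamma\Lambda^{d/\theta}/(nT)\big)^{1-\rho}\le1$. Since $(1-\rho)d/\theta=3\rho-2$, this gives the stated bound. ■

## Appendix C: Proof of Theorem 4

*The network.* Write $\Lambda=\Lambda(m_0)$. Choose a network with at most $m_0$ edges and no isolated nodes, together with $S$, $v$ and $p$, for which the sum in Definition 1 is at least $\Lambda/2$. By continuity, we may take all uncertain probabilities strictly inside $(\xi,1-\xi)$.

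Add a root with sure edges to $S$ and to $4m_0$ new leaves. Add sure edges from $v$ to $m_0$ further leaves. The root has spread at least $4m_0$, and every other node has spread at most $3m_0$.

Let $\psi(u)$ be the spread of the root when every uncertain probability is increased by $u$. Then $\psi'(0)\ge m_0\Lambda/2$. For all sufficiently small $u>0$,
$$\psi(u)-\psi(-u)\ge m_0\Lambda u/2.$$
The network in the theorem consists of two disjoint copies of this one.

*The instances.* We use the usual packing construction for nonparametric bandits [22]. Take a grid of $q^d$ contexts with spacing $1/q$, and present each at least $\lfloor T/q^d\rfloor$ times. Put $u=Lq^{-\theta}/2$ and assign an independent uniform sign to each grid point.

At a positive point, shift the first copy by $u$ and the second by $-u$. At a negative point, reverse these shifts. The shift is $(L,\theta)$-Hölder on the grid, so it has an $(L,\theta)$-Hölder extension to the cube with values in $[-u,u]$. For large $q$, both assumptions hold. At a grid point, every action other than seeding the better root loses at least $m_0\Lambda u/2$.

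*The information bound.* Fix one grid point and all the other signs. Let $O$ count the epochs at this point in which at least one observation is bought. We strengthen the learner by revealing the whole live-edge graph at its first purchase in each epoch.

The decision to make that purchase uses no information about the current cascade. By the chain rule, the relative entropy between the transcripts under the two signs is at most $16m_0u^2\,\mathbb E_+[O]/\xi$.

If $\mathbb E_+[O]>\xi/(128m_0u^2)$, the observation cost under the positive sign is $\Omega(c/(m_0u^2))$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/4$. In every epoch at this point, the learner then misses the better root with probability at least $3/8$, averaged over the sign.

Summing over the grid, the average regret is
$$\Omega\Big(\min\Big\{\frac{cq^d}{m_0u^2},\;Tm_0\Lambda u\Big\}\Big),$$
provided that $T\ge q^d$. Take
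$$q=\big\lceil(Tm_0^2\Lambda/c)^{1/(3\theta+d)}\big\rceil.$$
For large $T$, all the conditions above hold, and both terms have order $(c/m_0)^{1-\rho}(m_0\Lambda T)^\rho$. Some choice of signs attains at least the average. ■
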